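# Thompson Sampling Is Minimax Optimal for High-Dimensional Sparse Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling with a spike-and-slab prior in linear contextual bandits with an $s$-sparse parameter in dimension $d\ge T$. Chakraborty, Roy and Tewari (2023) proved regret bounds governed by $s^2\log d$ under a margin condition. We show that a fixed prior from the same family gives the minimax regret in $(s,d,T)$, up to constants, for every margin exponent, and we prove the matching lower bounds. The posterior is not tempered, and the algorithm knows neither the sparsity nor the margin. Our upper bounds also cover collinear and degenerate contexts, without any compatibility or sparse eigenvalue condition. At margin exponent one this generality costs a factor $\log T$. We show that the exact posterior can incur this factor and that doubling the variance in the likelihood removes it. We also prove a regret bound for the variational Bayes version of the algorithm.

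## 1 Introduction

In a contextual bandit, a learner repeatedly observes a feature vector for each of several actions, selects one action, and sees only its reward. In personalized medicine or recommendation there may be more features than rounds, although few of them matter. This leads to the sparse linear contextual bandit (SLCB), in which the mean reward is an $s$-sparse linear function of $d$ features.

Most SLCB algorithms are built on the Lasso (Bastani and Bayati, 2020; Oh et al., 2021; Li et al., 2021; Ariu et al., 2022; Ren and Zhou, 2024; Lee et al., 2025; Liu and Song, 2025). For Thompson sampling (TS), Chakraborty, Roy and Tewari (2023), henceforth CRT, obtained frequentist regret bounds logarithmic in $d$. Their argument estimates the parameter in $\ell_1$ norm. This loses powers of $s$ and excludes degenerate contexts, whose treatment they pose as an open problem.

The table compares their Theorem 2 with our results for well-conditioned contexts and $T\le d$. Here $\omega$ is the margin exponent, and a burn-in term of order $s\log d$ is omitted.

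| Margin | CRT | This paper (upper and lower bound) |
|---|---|---|
| $\omega=0$ | $s\sqrt{T\log d}$ | $\sqrt{sT\log d}$ |
| $0<\omega<1$ | $(s^2\log d)^{\frac{1+\omega}2}T^{\frac{1-\omega}2}$ | $(s\min\{s,\log T\}\log d)^{\frac{1+\omega}2}T^{\frac{1-\omega}2}$ |
| $\omega=1$ | $s^2\log d\,\log T$ | $s\min\{s,\log T\}\log d$ |
| $1<\omega\le\infty$ | $s^2\log d$ | $s\log d$ |

Our contributions are the following.

1. We prove per-round and cumulative contraction bounds for the exact posterior under adaptive sampling. The parameter need not be identifiable.
2. We deduce the regret bounds in the table and show that no policy improves them.
3. We extend the bounds to degenerate contexts and determine the resulting loss for TS.
4. We analyze variational Bayes TS, which CRT use in their experiments without a guarantee.

Section 2 gives the model, and Section 3 the main results. Section 4 treats the variational algorithm. All proofs are in the appendices.

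**Notation:** A vector $u$ is $m$-sparse if $\|u\|_0\le m$. We write $u_H$ for $u$ with the coordinates outside $H$ set to zero, and $\log_+=\max\{\log,0\}$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the prior exponents $A_3,A_4$ below and, in regret bounds, on $\omega$.

## 2 Problem Formulation

In round $t\le T$ the learner sees contexts $x_1(t),\dots,x_K(t)\in\mathbb R^d$, with $K\ge2$. It chooses an arm $a_t$ and receives
$$r(t)=x_{a_t}(t)^\top\beta^*+\epsilon(t).$$
The history $\mathcal H_t$ consists of all contexts, actions and rewards up to round $t$. Let $a_t(\theta)$ maximize $x_i(t)^\top\theta$ over $i$, with ties broken uniformly, and put $a_t^*=a_t(\beta^*)$. The regret is
$$R(T)=\sum_{t\le T}(x_{a_t^*}(t)-x_{a_t}(t))^\top\beta^*.$$
As in CRT, we assume $T\le d$.

### 2.1 Assumptions

Put $W_t(u)=\max_i|x_i(t)^\top u|$. The next two assumptions are understood conditionally on $\mathcal H_{t-1}$, for each $t$, so the contexts need not be i.i.d.

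**Assumption 2.1 (Contexts).** There are a seminorm $N$, an integer $m$, and constants $x_{\max}>0$ and $\kappa\in(0,1]$ such that, for all $m$-sparse $u$ and all $\theta\in\mathbb R^d$:

- (a) $\|x_i(t)\|_\infty\le x_{\max}$ for all $i$;
- (b) $\mathbb E\exp\{W_t(u)^2/N(u)^2\}\le2$, read as $W_t(u)=0$ a.s. if $N(u)=0$;
- (c) $\mathbb E\,(x_{a_t(\theta)}(t)^\top u)^2\ge\kappa N(u)^2$.

We speak of the *Euclidean case* if $N=\vartheta\|\cdot\|_2$ with $\vartheta\ge x_{\max}$. We let $\rho\in[1,\infty]$ be such that $W_t(u)^2\le\rho N(u)^2$ a.s. for all $m$-sparse $u$. The value $\rho=\infty$ is always allowed, and $\rho=m$ is allowed in the Euclidean case.

Part (c) is a relative form of the diversity conditions used for greedy policies (Bastani et al., 2021; Lee et al., 2025). It requires variation of the chosen arm only in directions in which the contexts vary at all. Here are three examples.

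*The setting of CRT.* They assume $\vartheta_0$-sub-Gaussian contexts and $\mathbb P((x_i^\top u)^2\le h)\le\xi h$ for sparse unit vectors $u$. Taken literally for all $h>0$, the latter cannot hold: averaged over $u$ in a coordinate circle, the probability is at least of order $\sqrt h$ as $h\to0$. Their proof uses only the consequence $\mathbb E\min_i(x_i^\top u)^2\ge1/(2K\xi)$, which we take as their hypothesis. It gives the Euclidean case with $\vartheta^2=x_{\max}^2+C\vartheta_0^2\log K$ and $1/\kappa=2K\xi\vartheta^2$.

*Degenerate contexts.* Suppose contexts $z_i$ satisfy (b) and (c) in all directions, and let $M$ be any matrix. Then $x_i=Mz_i$ satisfies (b) and (c) with the seminorm $u\mapsto N(M^\top u)$ and the same $\kappa$. Features may therefore vanish, repeat, or be arbitrarily correlated.

*Two arms with separate parameters.* Let $x_1=(x,0)$ and $x_2=(0,x)$ with $x$ bounded and sub-Gaussian. The Euclidean case holds under the covariate diversity condition $\mathbb E[xx^\top\mathbf 1\{x^\top v>0\}]\succeq\lambda_0I$ for all $v\neq0$, with $\lambda_0>0$. Remark 1 of CRT notes that their result does not cover this embedding.

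Let $G_t$ be the gap between the largest and second largest mean rewards in round $t$.

**Assumption 2.2 (Parameter).**

- (a) $\|\beta^*\|_0\le s^*$ and $\|\beta^*\|_1\le b_{\max}$.
- (b) For some $\omega\in[0,\infty]$, $\Delta_*>0$ and $A\ge0$, we have $\mathbb P(G_t\le h)\le(h/\Delta_*)^\omega$ whenever $A\sqrt{\log d/T}\le h<\Delta_*$.

**Assumption 2.3 (Noise).** Given $\mathcal H_{t-1}$, the current contexts and $a_t$, we have $\mathbb Ee^{v\epsilon(t)}\le e^{\sigma^2v^2/2}$ for all $v\in\mathbb R$.

We call $\sigma$ *conservative* if this also holds with $\sigma^2/2$ in place of $\sigma^2$. The learner can arrange this by doubling $\sigma^2$.

### 2.2 Thompson Sampling and Prior

We use the prior $\Pi$ of Castillo et al. (2015). It draws a size $k\in\{0,\dots,d\}$ from $\pi_d$ and then a uniform support of that size. The coefficients on the support are independent with density $\frac{\lambda}{2\sigma}e^{-\lambda|b|/\sigma}$. We require
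$$d^{-A_3}\le\frac{\pi_d(k)}{\pi_d(k-1)}\le d^{-A_4}\quad(1\le k\le d),\qquad \frac{x_{\max}}d\le\lambda\le x_{\max},\tag{1}$$
where $0<A_4\le1$ and $d\ge2^{6/A_4}$. For large $d$, every $\pi_d$ allowed by CRT satisfies (1) after adjusting the exponents. The posterior $\Pi_t$ given $\mathcal H_t$ is computed with a Gaussian likelihood of variance $\sigma^2$.

Our $\lambda$ is constant in time, as it is in the main experiments of CRT. Their theorem instead takes $\lambda_t\asymp\sqrt{t\log d}$.

From now on $s$ is any integer with
$$s\ge\max\{1,\ s^*,\ \lambda b_{\max}/(\sigma\log d)\}.$$
In particular, $s=s^*\ge1$ is allowed once $\lambda b_{\max}\le\sigma\log d$. We also fix the constants
$$C_1=A_3+5,\qquad C_0=1+\Big\lceil\frac{8(C_1+2)}{A_4}\Big\rceil,\qquad\gamma=1-\frac{A_4}{12},\qquad c_0=\frac{\gamma(1-\gamma)}4.$$

## 3 Main Results

### 3.1 Posterior contraction

Define
$$T_0=\Big\lceil\frac{2(C_1+2)s\log d}{c_0\kappa^2}\Big\rceil,\qquad\mathcal G=\{\beta:\|\beta\|_0\le m-s,\ N(\beta-\beta^*)^2\le\kappa\sigma^2\}.$$
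Let $\chi$ be the smallest applicable value among
$$\chi=\log(eT)\ \text{(always)},\qquad\chi=1/\kappa\ \text{(Euclidean case)},\qquad\chi=1\ \text{(conservative }\sigma).$$

**Theorem 1.** *Let Assumptions 2.1(a,b), 2.2(a) and 2.3 hold with $m\ge C_0s$. Suppose the data come from any policy satisfying*
$$\mathbb E[(x_{a_t}(t)^\top u)^2\mid\mathcal H_{t-1}]\ge\kappa N(u)^2\quad\text{for all }t\text{ and all }m\text{-sparse }u.\tag{2}$$
*Let $\tilde\beta_{t+1}\sim\Pi_t$.*

*(i) For each $T_0\le t<T$, with probability at least $1-4d^{-2}$,*
$$\tilde\beta_{t+1}\in\mathcal G\quad\text{and}\quad N(\tilde\beta_{t+1}-\beta^*)^2\le\frac{C\sigma^2s\log d}{\kappa t}.$$

*(ii) The cumulative error satisfies*
$$\sum_{t=T_0}^{T-1}\mathbb E\big[N(\tilde\beta_{t+1}-\beta^*)^2\,\mathbf 1\{\tilde\beta_{t+1}\in\mathcal G\}\big]\le\frac{C\chi\sigma^2s\log d}{\kappa}.$$

In the Euclidean and conservative cases, (ii) saves the factor $\log T$ that summing (i) would produce. No lower bound on the nonzero coefficients is needed.

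### 3.2 Algorithm and regret bound

> **Algorithm 1 (Thompson sampling).** Set $\Pi_0=\Pi$. In round $t$, draw $\tilde\beta_t\sim\Pi_{t-1}$ independently of the current contexts, play $a_t=a_t(\tilde\beta_t)$, observe the reward, and update the posterior.

Put
$$V=\Big(\frac{\sigma^2s}{\kappa}+A^2\Big)\log d,\qquad B=\min\{N(\beta^*),\,x_{\max}b_{\max}\},$$
and, for $\omega\le1$,
$$\ell=\min\big\{\rho,\ 1+\omega\log_+(\Delta_*\sqrt{T/V})\big\}.$$

**Theorem 2.** *Let Assumptions 2.1–2.3 hold with $m=C_0s$. Then Algorithm 1 satisfies $\mathbb ER(T)\lesssim I_b+I_\omega$, where*
$$I_b=\frac{Bs\log d}{\kappa^2},\qquad I_\omega=\begin{cases}(\ell V)^{\frac{1+\omega}2}\,T^{\frac{1-\omega}2}\,\Delta_*^{-\omega},&\omega\in[0,1),\\[2pt] \chi\,\ell\,V/\Delta_*,&\omega=1,\\[2pt] V/\Delta_*,&\omega\in(1,\infty].\end{cases}$$

**Discussion on the above result.** In the Euclidean case $\ell\le C_0s$, and $\ell$ is also at most logarithmic in $T$. This gives the upper bounds in the table. The dependence on the number of arms improves too. In the setting of CRT, their factor $K^{2(1+\omega)}$ in $I_\omega$ becomes $(K\log K)^{(1+\omega)/2}$ for $\omega<1$. Their factor $K^4$ becomes $(K\log K)^2$ for $\omega=1$ and $K\log K$ for $\omega>1$.

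The rates, including the factor $\ell$, are optimal. Let $\mathcal C(s,\omega)$ be the class of two-armed instances with i.i.d. contexts, standard Gaussian noise, $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le2$ that satisfy our assumptions in the Euclidean case with
$$x_{\max}=1,\quad m=C_0s,\quad\vartheta^2=4C_0,\quad\kappa=\frac1{200\vartheta^2},\quad\Delta_*=\frac1{10},\quad A=0.$$

**Theorem 3.** *Let $d$ be sufficiently large, $s\le\sqrt d$ and $s\log d\le T\le d$. If $\omega\in(0,1]$, assume also that $s\ge2$ and $T\ge(s\log d)^{12/\omega}$. Then*
$$\inf_{\text{policies}}\ \sup_{\mathcal C(s,\omega)}\mathbb ER(T)\asymp\begin{cases}\sqrt{sT\log d},&\omega=0,\\ (s\min\{s,\log T\}\log d)^{\frac{1+\omega}2}T^{\frac{1-\omega}2},&\omega\in(0,1],\\ s\log d,&\omega\in(1,\infty].\end{cases}$$
*Algorithm 1 with $\sigma=\lambda=1$ attains all these rates.*

Outside the Euclidean case, the factor $\chi=\log(eT)$ cannot be removed for the exact posterior.

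**Proposition 1.** *Let $d$ be sufficiently large and $(\log d)^6\le T\le d^{A_4/(8\log\log d)}$. There is an instance with standard Gaussian noise, $K=2$, $s=\omega=\Delta_*=x_{\max}=1$, $A=0$, $\kappa=1/12$ and $\rho=C_0$ with the following property. Algorithm 1 with $\lambda=1$ has regret $\asymp\log d\log T$ if $\sigma=1$, and regret $\lesssim\log d$ if $\sigma=\sqrt2$.*

With an initial exploration phase, only the optimal arm needs to be diverse. This idea is due to Lee et al. (2025), who developed it for the Lasso.

**Proposition 2.** *In Theorem 2, require Assumption 2.1(c) only for $\theta=\beta^*$. Suppose $\mathbb P(G_t\le h_1\mid\mathcal H_{t-1})\le\kappa^2/16$ for some $h_1>0$ and all $t$. Play uniformly for the first*
$$T_1\ge C\Big(\frac{K^2}{\kappa^2}+\frac{K\sigma^2}{\kappa^3h_1^2}\Big)s\log d$$
*rounds, and follow Algorithm 1 afterwards. Then $\mathbb ER(T)\lesssim BT_1+I_\omega$, with $\kappa/K$ in place of $\kappa$ in $I_\omega$.*

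**Sketch of the proof of Theorem 2.** There are three steps.

1. Measure each nonzero coordinate in units of $t^{-1/2}$. In these units the posterior density is at most one, so it is at most its own $\gamma$-th power. The exact posterior is thus dominated by a fractional likelihood, whose expectation can be bounded one round at a time.
2. In the Euclidean case, normalize this bound at the vector that keeps only the currently detectable coordinates of $\beta^*$. Their prior cost cancels. Each coordinate then pays $\log d$ once over the whole horizon.
3. The margin condition converts the error in $N$ into regret.

### 3.3 Comparison with existing literature

Without a margin condition, Ren and Zhou (2024) obtain $\sqrt{sT}$ up to logarithmic factors. Li et al. (2021) and Lee et al. (2025) cover general margins. For $\omega\le1$ their upper bounds have the same order as those of CRT, although Lee et al. need only compatibility on the optimal arm and no analogue of Assumption 2.1(b). The lower bound of Li et al. concerns $\omega\le1$ and does not capture the dependence on $s$.

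For $\omega=1$ and arm-specific parameters, Liu and Song (2025) prove an upper bound of order $s\log s\,(\log d+\log T)$ and a lower bound without the factor $\log s$. They work under their own regularity conditions, with a three-stage algorithm tuned to $s$. Our summation over weak coordinates in Appendix B.2 is their Lemma 2. For centered log-concave contexts our factor $\ell$ disappears (Remark 2), and in the Euclidean case TS has regret $O(s\log d)$ without stages or knowledge of $s$.

Fractional likelihood moments are a classical tool (Walker, 2004; Zhang, 2006; Bhattacharya et al., 2019). The telescoping argument for conservative $\sigma$ is standard for exponential weights and appears in Zhang (2022). Prediction bounds without design conditions are known for fixed designs (Dalalyan and Tsybakov, 2008; Gao et al., 2020). Lemma B.1 is a variant of Lemma 2 of Castillo et al. (2015). We apply it at every point, and not only at the truth, to bound the posterior density.

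**Remark 1.** If $T>d$ is known, the upper bounds remain valid with $T$ in place of $d$ in the bounds of (1) and in the results. The proofs use the dimension only through $\binom dk\le d^k$ and $k/(d-k+1)\ge1/d$.

## 4 Computation

Exact sampling from $\Pi_t$ is expensive. Following Ray and Szabó (2022), CRT approximate it within the mean-field family
$$\mathcal Q=\Big\{\bigotimes_{j=1}^d\big[p_j\,\mathsf N(\mu_j,\sigma_j^2)+(1-p_j)\delta_0\big]\Big\}.$$
Variational Bayes TS (VBTS) is Algorithm 1 with $\tilde\beta_{t+1}$ drawn from a minimizer $Q_t$ of $\mathrm{KL}(Q\,\|\,\Pi_t)$ over $\mathcal Q$.

**Theorem 4.** *Let Assumptions 2.1–2.3 hold in the Euclidean case with $m=C_0s+\lceil\log T\rceil$. Then VBTS satisfies the bound of Theorem 2 with $I_b$ replaced by $I_b/\kappa$, $V$ replaced by $V/\kappa$, and $\chi=1$.*

The theorem concerns a global minimizer, which coordinate ascent is not guaranteed to find.

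## 5 Conclusion

TS with one fixed sparse prior attains the minimax regret in $(s,d,T)$ for every margin exponent, and its analysis does not require the parameter to be estimable. Several questions remain. We have not optimized the dependence on $\kappa$, and we give no polynomial-time implementation. Our hard instances for $\omega\in(0,1]$ are sub-Gaussian only along sparse directions, which is all that our proof or that of CRT uses. We do not know whether $\ell$ is needed when the contexts are sub-Gaussian in every direction.

## Appendix A. Proof of Theorem 2

We use Theorem 1, which is proved in Appendix B. Since $e^y\ge1+y+y^2/2$ for $y\ge0$, Assumption 2.1(b) gives, conditionally on the past and for $m$-sparse $u$,
$$\mathbb EW_t(u)^2\le N(u)^2,\qquad\mathbb EW_t(u)^4\le2N(u)^4.\tag{3}$$

### A.1 Regret of one round

Let $\mathrm{reg}_t(\theta)$ be the expected regret of $a_t(\theta)$ given $\mathcal H_{t-1}$. The regret of any arm is at most $2W_t(\beta^*)$, so $\mathrm{reg}_t(\theta)\le2B$ for all $\theta$. Put $\varepsilon=\sqrt{V/T}$.

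**Lemma A.1.** *Let $\theta-\beta^*$ be $m$-sparse and $n\ge\max\{N(\theta-\beta^*),\varepsilon\}$.*

*(a) If $\omega\le1$, then $\mathrm{reg}_t(\theta)\lesssim\ell^{(1+\omega)/2}n^{1+\omega}\Delta_*^{-\omega}$.*

*(b) If $\omega>1$, put $\omega_2=\min\{\omega,2\}$ and $\omega_1=(1+\omega_2)/2>1$. Then $\mathrm{reg}_t(\theta)\lesssim n\min\{1,(n/\Delta_*)^{\omega_1}\}$.*

*Proof.* Write $W=W_t(\theta-\beta^*)$. The regret of $a_t(\theta)$ is at most $2W$, and it is at least $G_t$ when $a_t(\theta)\ne a_t^*$. For any $h>0$ it is therefore at most $h\mathbf 1\{G_t\le h\}+2W\mathbf 1\{2W>h\}$. We have
$$W/n\le e^{W^2/(2n^2)},\qquad\mathbf 1\{2W>h\}\le e^{W^2/(2n^2)-h^2/(8n^2)}.$$
Since $n\ge A\sqrt{\log d/T}$, for $h\ge n$ and finite $\omega'\in[0,\omega]$ we get
$$\mathrm{reg}_t(\theta)\le h(h/\Delta_*)^{\omega'}+4ne^{-h^2/(8n^2)}.\tag{4}$$
The last term can be omitted if $h\ge2\sqrt\rho\,n$.

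For (a), take $h=n\sqrt{8\ell}$ and $\omega'=\omega$. If $\ell=\rho$, the last term is absent. Otherwise $e^{-\ell}\le(\varepsilon/\Delta_*)^\omega\le(n/\Delta_*)^\omega$.

For (b), put $y=n/\Delta_*$. If $y\ge1$, use $\mathrm{reg}_t(\theta)\le2\mathbb EW\le2n$. Otherwise take $h=4n\sqrt{\log(e/y)}$ and $\omega'=\omega_2$. Then (4) is at most $64ny^{\omega_2}\log^{3/2}(e/y)+4ny^2\lesssim ny^{\omega_1}$. ∎

### A.2 Main regret bound

Given the past, $\tilde\beta_t$ is independent of the current contexts. Hence Assumption 2.1(c) implies (2), and $\mathbb ER(T)=\sum_t\mathbb E\,\mathrm{reg}_t(\tilde\beta_t)$. The first $T_0$ rounds and the failure events of Theorem 1(i) contribute at most $2B(T_0+4T/d^2)\lesssim I_b$.

On the remaining events, Lemma A.1 applies to $\tilde\beta_{t+1}$ with $n_t=\sqrt{CV/t}\ge\varepsilon$. For $\omega<1$, the result follows from $\sum_{t\le T}t^{-(1+\omega)/2}\lesssim T^{(1-\omega)/2}$. For $\omega>1$, comparison with an integral gives
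$$\sum_{t\ge1}n_t\min\{1,(n_t/\Delta_*)^{\omega_1}\}\le\frac{CV}{\Delta_*}\int_0^\infty v^{-1/2}\min\{1,v^{-\omega_1/2}\}\,dv\lesssim\frac V{\Delta_*}.$$
For $\omega=1$, apply the lemma on $\{\tilde\beta_{t+1}\in\mathcal G\}$ with $n^2=N(\tilde\beta_{t+1}-\beta^*)^2+\varepsilon^2$. By Theorem 1(ii), the total is $\lesssim\ell(\chi V+T\varepsilon^2)/\Delta_*\lesssim\chi\ell V/\Delta_*$. ∎

**Remark 2.** Suppose that, given the past, each $x_i(t)-x_j(t)$ with $i\ne j$ is centered and log-concave, and that $Y=(x_i(t)-x_j(t))^\top\beta^*$ has standard deviation at least $\Delta_0$. Then $\mathbb ER(T)\lesssim I_b+\chi K^2V/\Delta_0$.

To see this, put $Y'=(x_i(t)-x_j(t))^\top(\theta-\beta^*)$. The regret of $a_t(\theta)$ is at most the sum over pairs of $|Y'|\mathbf 1\{|Y|\le|Y'|\}$. We can write $Y=\mathrm{sd}(Y)z_1$ and $|Y'|\le\mathrm{sd}(Y')\|z\|_2$, with $z$ isotropic and log-concave in the plane. The density of $z$ is at most $Ce^{-c\|z\|_2}$ (Kim and Samworth, 2016). Integration in polar coordinates bounds the mean of each term by $C\,\mathrm{sd}(Y')^2/\mathrm{sd}(Y)$. Thus $\mathrm{reg}_t(\theta)\lesssim K^2N(\theta-\beta^*)^2/\Delta_0$, which replaces Lemma A.1.

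### A.3 Proof of Proposition 2

Let $\mathcal U$ be the set of $\theta$ such that $\theta-\beta^*$ is $m$-sparse and $N(\theta-\beta^*)\le\kappa h_1/8$. For $\theta\in\mathcal U$, conditionally on the past,
$$\mathbb P(a_t(\theta)\ne a_t^*)\le\mathbb P(G_t\le h_1)+\mathbb P(2W_t(\theta-\beta^*)>h_1)\le\kappa^2/8.$$
By Cauchy–Schwarz and (3), $a_t(\theta)$ satisfies (2) with constant $\kappa-\sqrt{2\kappa^2/8}=\kappa/2$. A uniformly chosen arm satisfies (2) with constant $\kappa/K$.

Consider the auxiliary policy that, after round $T_1$, plays $a_t^*$ whenever $\tilde\beta_t\notin\mathcal U$, and otherwise follows the algorithm. It satisfies (2) with constant $\kappa/K$. The proof of Theorem 1 uses no other property of the policy, so dependence on $\beta^*$ is harmless. By Section A.2, the auxiliary policy has regret $\lesssim BT_1+I_\omega$.

By Theorem 1(i) and the choice of $T_1$, the probability that some sample after round $T_1$ leaves $\mathcal U$ is at most $4T/d^2$. Couple the two policies until this happens. Each round from then on has conditional expected regret at most $2B$, which adds at most $8BT^2/d^2\le8B$. ∎

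## Appendix B. Posterior contraction result

Replace $x$, $\beta$, $r$, $\lambda$ and $N$ by $x/x_{\max}$, $x_{\max}\beta/\sigma$, $r/\sigma$, $\lambda/x_{\max}$ and $N/x_{\max}$. We may then assume that $\sigma=x_{\max}=1$, $\lambda\in[1/d,1]$ and $\lambda\|\beta^*\|_1\le s\log d$.

Fix $1\le t\le T$. With $g_\tau=x_{a_\tau}(\tau)^\top(\beta-\beta^*)$, define
$$L_t(\beta)=\exp\sum_{\tau\le t}\big(\epsilon(\tau)g_\tau-g_\tau^2/2\big),\qquad Z_t=\int L_t\,d\Pi.$$
Let $\nu_t=(\delta_0+\sqrt t\,\mathrm{Leb})^{\otimes d}$. The density of the prior with respect to $\nu_t$ is
$$w_t(\beta)=\varpi_{\|\beta\|_0}\,\psi^{\|\beta\|_0}e^{-\lambda\|\beta\|_1},\qquad\varpi_k=\frac{\pi_d(k)}{\binom dk},\qquad\psi=\frac{\lambda}{2\sqrt t}\in[d^{-2},1].$$
We measure error by
$$D(\beta)=\kappa\min\{N(\beta-\beta^*)^2,\kappa\}\,\mathbf 1\{\|\beta\|_0\le m-s\}.$$

**Lemma B.1.** *For every $\beta$, with support $S$,*
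$$\int_{\{\operatorname{supp}\beta'=S\}}L_t(\beta')\,d\Pi(\beta')\ge L_t(\beta)w_t(\beta).$$
*Consequently, for every $\beta^\circ$,*
$$\frac{d\Pi_t}{d\nu_t}\le F^\gamma,\qquad\text{where }F(\beta)=\frac{L_t(\beta)w_t(\beta)}{L_t(\beta^\circ)w_t(\beta^\circ)}.\tag{5}$$

*Proof.* Let $k=|S|$ and let $U$ be uniform on $[-t^{-1/2},t^{-1/2}]^S$. This cube, translated by $\beta$ and restricted to vectors with support $S$, has $\nu_t$-measure $2^k$. The function $\log L_t$ is quadratic, and the diagonal entries of its Hessian lie in $[-t,0]$. Therefore
$$\mathbb E_U\log L_t(\beta+U)\ge\log L_t(\beta)-k/6,\qquad\mathbb E_U\log w_t(\beta+U)\ge\log w_t(\beta)-k/2.$$
By Jensen's inequality the integral is at least $(2e^{-2/3})^kL_t(\beta)w_t(\beta)$, and $2e^{-2/3}>1$.

Thus $Z_t\ge\sup L_tw_t$. The posterior density $L_tw_t/Z_t$ is then at most $\min\{1,F\}\le F^\gamma$. ∎

**Lemma B.2.** *For fixed $\beta$ and $0<\alpha\le1/2$, we have $\mathbb E[e^{-\alpha g_\tau^2}\mid\mathcal H_{\tau-1}]\le1-\alpha D(\beta)/2$. Moreover, $\mathbb EL_t(\beta)^\gamma\le e^{-c_0tD(\beta)}$.*

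*Proof.* The first claim is trivial if $D(\beta)=0$. Otherwise $\beta-\beta^*$ is $m$-sparse. Put $n=N(\beta-\beta^*)$ and $v=\min\{1,\kappa/n^2\}$, so that $D(\beta)=\kappa vn^2$ and $vn^2\le\kappa$. By (2) and (3), conditionally on the past,
$$\mathbb Ee^{-\alpha g_\tau^2}\le\mathbb Ee^{-\alpha vg_\tau^2}\le1-\alpha\kappa vn^2+\alpha^2v^2n^4\le1-\alpha(1-\alpha)D(\beta).$$
For the second claim, integrating out the noise bounds the $\tau$-th factor of $L_t^\gamma$ by $e^{-\alpha g_\tau^2}$ with $\alpha=\gamma(1-\gamma)/2$. Apply the first claim for $\tau=t,t-1,\dots,1$. ∎

**Lemma B.3.** *For every $H\subseteq\operatorname{supp}\beta^*$, we have $w_t(\beta_H^*)\ge d^{-C_1s}$. For every $k$, we have $\int_{\|\beta\|_0=k}w_t^\gamma\,d\nu_t\le d^{-A_4k/2}$.*

*Proof.* By (1), $\pi_d(0)\ge1/2$. Hence $w_t(\beta^*_H)\ge\frac12d^{-A_3s}d^{-s}d^{-2s}d^{-s}\ge d^{-C_1s}$.

Next, $\int\psi^\gamma e^{-\gamma\lambda|b|}\sqrt t\,db=\psi^{\gamma-1}/\gamma$. The integral in the statement therefore equals $\binom dk^{1-\gamma}\pi_d(k)^\gamma(\psi^{\gamma-1}/\gamma)^k$. The claim follows from
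$$d^{1-\gamma}d^{-A_4\gamma}\psi^{\gamma-1}/\gamma\le2d^{3(1-\gamma)-A_4\gamma}\le2d^{-2A_4/3}\le d^{-A_4/2}.\tag{6}$$
∎

### B.1 Proof of Theorem 1(i)

Take $\beta^\circ=\beta^*$ in (5), so that $L_t(\beta^\circ)=1$. By Lemmas B.2 and B.3, every deterministic Borel set $E$ satisfies
$$\mathbb P(\tilde\beta_{t+1}\in E)\le d^{C_1s}\int_Ee^{-c_0tD}w_t^\gamma\,d\nu_t.$$
By Lemma B.3 and the choice of $C_0$, each of the sets $\{\|\beta\|_0>m-s\}$ and $\{c_0tD>(C_1+2)s\log d\}$ has probability at most $2d^{-2s}$. Outside them, for $t\ge T_0$,
$$\kappa\min\{N(\beta-\beta^*)^2,\kappa\}\le\frac{(C_1+2)s\log d}{c_0t}\le\frac{\kappa^2}2.$$
The minimum is therefore its first argument, which proves (i). ∎

### B.2 Proof of Theorem 1(ii)

Summing (i), and using $N(\beta-\beta^*)^2\le\kappa$ on $\mathcal G$ for the failure events, gives the claim with $\chi=\log(eT)$. On $\mathcal G$ we have $D=\kappa N(\beta-\beta^*)^2$. In the other two cases it thus suffices to prove
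$$\sum_{t=T_0}^{T-1}\mathbb ED(\tilde\beta_{t+1})\lesssim\chi s\log d.\tag{7}$$

**Conservative $\sigma$.** We have $Z_t/Z_{t-1}=\int e^{\epsilon(t)g_t-g_t^2/2}\,d\Pi_{t-1}$, with $Z_0=1$. Integrating out the noise bounds the integrand by $e^{-g_t^2/4}$. Jensen's inequality and Lemma B.2 give
$$\mathbb E[\log(Z_t/Z_{t-1})\mid\mathcal H_{t-1}]\le-\tfrac18\int D\,d\Pi_{t-1}.$$
Sum over $t$ and use $Z_T\ge w_T(\beta^*)\ge d^{-C_1s}$. This gives (7) with $\chi=1$.

**Euclidean case.** Now $\vartheta\ge1$. Fix $t\ge T_0$ and put $\eta=c_0\kappa\vartheta^2/2$, so that $\eta t\ge1$. Define the deterministic objects
$$H=\{j:\eta t\beta_j^{*2}\ge2(A_3+3)\log d\},\qquad h=|H|,\qquad\beta^\circ=\beta_H^*.$$
By (5) and Jensen's inequality, every bounded measurable $\Phi$ satisfies
$$\int\Phi\,d\Pi_t\le\log\int e^\Phi F^\gamma\,d\nu_t.\tag{8}$$
Take $\Phi=c_0tD/2$ and separate the term $-\gamma\log L_t(\beta^\circ)$. By (3), its mean is at most $t\vartheta^2\|\beta^*_{H^c}\|_2^2/2$. Applying Jensen's inequality and Lemma B.2 to the rest gives
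$$\frac{c_0t}2\,\mathbb ED(\tilde\beta_{t+1})\le\frac{t\vartheta^2}2\|\beta^*_{H^c}\|_2^2+\log J,\qquad J=\int e^{-c_0tD/2}\Big(\frac{w_t}{w_t(\beta^\circ)}\Big)^\gamma d\nu_t.\tag{9}$$
We show that $\log J\lesssim s\log(e/\kappa)$, with no factor $\log d$.

By Lemma B.3, the set $\mathcal G^c$ contributes at most $d^{C_1s}(2d^{-A_4(m-s)/2}+2e^{-c_0t\kappa^2/2})\le1$ to $J$. On $\mathcal G$, with $\delta=\beta-\beta^*$, we have $c_0tD/2\ge\eta t\|\delta_H\|_2^2$.

Suppose the support of $\beta$ misses $l$ elements of $H$ and contains $k$ elements outside $H$. By (1), $\varpi_j/\varpi_{j-1}\ge d^{-A_3-1}$ for all $j$. Together with $\binom d{h+k}\binom{h+k}k=\binom dh\binom{d-h}k$, this yields
$$\frac{\varpi_{h-l+k}}{\varpi_h}\le d^{(A_3+1)l}\,\frac{\varpi_{h+k}}{\varpi_h}\le d^{(A_3+1)l}\,\frac{2^{h+k}d^{-A_4k}}{\binom{d-h}k}.$$
Since $\lambda\le1$ and $\psi\ge d^{-2}$, it follows that
$$\frac{w_t(\beta)}{w_t(\beta^\circ)}\le\Big[2^hd^{(A_3+3)l}e^{\|\delta_H\|_1}\Big]\Big[\frac{(2d^{-A_4}\psi)^k}{\binom{d-h}k}e^{-\lambda\|\beta_{H^c}\|_1}\Big].$$
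The first bracket depends only on $\beta_H$ and the second only on $\beta_{H^c}$. By (6), the $\gamma$-th power of the second integrates to at most $\sum_k(2d^{-A_4/2})^k\le2$.

The first bracket is at least one, so it dominates its $\gamma$-th power. Also $|\delta_j|\le\eta t\delta_j^2/2+1/2$, because $\eta t\ge1$. The integral of the first bracket against $e^{-\eta t\|\delta_H\|_2^2}$ is therefore at most
$$\prod_{j\in H}2\sqrt e\,\Big(\sqrt{2\pi/\eta}+d^{A_3+3}e^{-\eta t\beta_j^{*2}/2}\Big)\le\Big(2\sqrt e\,\big(\sqrt{2\pi/\eta}+1\big)\Big)^s.$$
In each factor, the two terms come from $\beta_j\ne0$ and $\beta_j=0$. As $\eta\ge c_0\kappa/2$, we obtain $\log J\lesssim s\log(e/\kappa)$.

Now (9) gives
$$\mathbb ED(\tilde\beta_{t+1})\lesssim\frac{s\log(e/\kappa)}t+\vartheta^2\sum_j\beta_j^{*2}\,\mathbf 1\{\eta t\beta_j^{*2}<2(A_3+3)\log d\}.$$
When we sum over $t$, each nonzero coordinate contributes at most $2\vartheta^2(A_3+3)\log d/\eta\lesssim\log d/\kappa$ through the second term. The first term sums to $\lesssim s\log d/\kappa$, because $T\le d$ and $\log(e/\kappa)\le1/\kappa$. This proves (7) with $\chi=1/\kappa$. ∎

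### B.3 Proof of Theorem 4

VBTS satisfies (2) for the same reason as Algorithm 1. We first show that (8) holds with $Q_t$ in place of $\Pi_t$.

*The density $q=dQ_t/d\nu_t$ is at most one.* If $p_j>0$, the derivative of $\mathrm{KL}(Q\|\Pi_t)$ in $\sigma_j$ is at most $p_j(-1/\sigma_j+t\sigma_j+\lambda)$. This is negative for $\sigma_j\le1/(2\sqrt t)$. At a minimizer, each active Gaussian factor thus has density at most $2/\sqrt{2\pi}<1$ with respect to $\sqrt t\,\mathrm{Leb}$.

*Comparison with a fixed element of $\mathcal Q$.* Given $\beta^\circ$, let $Q^\circ$ have coordinates $\mathsf N(\beta_j^\circ,1/t)$ on the support of $\beta^\circ$ and zero elsewhere. Its density $q^\circ$ satisfies
$$\int\log\frac F{q^\circ}\,dQ^\circ\ge\|\beta^\circ\|_0\Big(\log\sqrt{2\pi e}-\frac12-\sqrt{2/\pi}\Big)\ge0.$$
As a function of $Q$, this integral equals $-\mathrm{KL}(Q\|\Pi_t)$ plus a constant. Hence $\int\log(F/q)\,dQ_t\ge0$. Since $q\le1$, also $\int\log(F^\gamma/q)\,dQ_t\ge0$. By Jensen's inequality,
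$$\int\Phi\,dQ_t\le\int\log\frac{e^\Phi F^\gamma}q\,dQ_t\le\log\int e^\Phi F^\gamma\,d\nu_t.\tag{10}$$
The Euclidean part of Section B.2 used the posterior only through (8). So (7) holds for VBTS with $\chi=1/\kappa$.

*Model size.* Apply (10) with $\beta^\circ=\beta^*$ and $\Phi=\frac{A_4}4\|\beta\|_0\log d$. Lemmas B.2 and B.3 give $\mathbb E\exp\int\Phi\,dQ_t\le2d^{C_1s}$. With probability at least $1-2d^{-2}$, therefore,
$$\int\|\beta\|_0\,dQ_t\le4(C_1+2)s/A_4\le(C_0-1)s/2.$$
Under $Q_t$, the size $\|\beta\|_0$ is a sum of independent Bernoulli variables. On the event above,
$$Q_t(\|\beta\|_0>m-s)\le\exp\{(e-1)(C_0-1)s/2-(m-s)\}\le1/T.$$

*Regret.* A vector outside $\mathcal G$ has either $\|\beta\|_0>m-s$ or $D=\kappa^2$. By (7), the expected number of rounds with $\tilde\beta_t\notin\mathcal G$ is $\lesssim s\log d/\kappa^3$. Together with the first $T_0$ rounds, these cost $\lesssim I_b/\kappa$.

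For the other rounds, use Lemma A.1 with $V/\kappa$ in place of $V$ and $n_t^2=N(\tilde\beta_t-\beta^*)^2+V/(\kappa T)$. By (7), the expected sum of $n_t^2$ over these rounds is $\lesssim V/\kappa$. For $\omega\le1$, conclude by Hölder's inequality. For $\omega>1$, use $\min\{1,y^{\omega_1}\}\le y$. ∎

## Appendix C. Lower bounds

Throughout, $\zeta$ is uniform on a cube with sides $[-\frac12,\frac12]$. For a unit vector $u$, the variable $Y=\zeta^\top u$ is symmetric with variance $1/12$. Its density is at most $\sqrt2$ (Ball, 1986). Also $\mathbb Ee^{vY}\le e^{v^2/24}$, which gives $\mathbb Ee^{Y^2}\le(5/6)^{-1/2}<1.1$.

The upper bounds in Theorem 3 follow from Theorem 2, because $B$, $\kappa$ and $\chi$ are bounded by constants on $\mathcal C(s,\omega)$, with $\kappa$ fixed.

### C.1 Proof of Theorem 3 for $\omega=0$ and $\omega>1$

**Instances.** Take $s$ disjoint blocks of $n=\lfloor d/s\rfloor$ coordinates. A word $J\in[n]^s$ selects one coordinate in each block. Let $u_J$ equal $s^{-1/2}$ on the selected coordinates and zero elsewhere. At most $2^sn^{0.99s}$ words agree with a given word in more than $s/100$ places. For large $d$, greedy selection gives $M$ words that agree pairwise in at most $s/100$ places, with $\log M\ge s\log d/400$.

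Instance $J$ has $\beta^*=\mu u_J$ and arms $\pm\zeta$.

- If $\omega=0$, let $\mu^2=s\log d/(1600T)$.
- If $\omega>1$, let $\mu=1$ and condition $\zeta$ on $|\zeta^\top u_J|\ge1/10$. This event has probability at least $2/3$. The gap is then at least $1/5$, so the margin condition holds.

In both cases the density of the context lies in $[1,3/2]$ on its support. For unit $u$, this gives $\mathbb Ee^{(\zeta^\top u)^2}\le2$ and $\mathbb P(|\zeta^\top u|\ge1/10)\ge1/2$. Hence the instances belong to $\mathcal C(s,\omega)$.

**Separation.** For $J\ne J'$, write $\zeta^\top u_J=Y+Y_0$ and $\zeta^\top u_{J'}=Y'+Y_0$, where $Y_0$ collects the shared coordinates. Under the uniform law these three variables are independent. The density bound gives $\mathbb P(Y>1/5)\ge1/5$ and $\mathbb P(Y'<-1/5)\ge1/5$. Chebyshev's inequality gives $\mathbb P(|Y_0|\le1/10)\ge11/12$. So the event $\{\zeta^\top u_J\ge1/10,\ \zeta^\top u_{J'}\le-1/10\}$ has uniform probability at least $1/30$.

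On this event both context densities are at least one, and either arm has regret at least $\mu/5$ in one of the two instances. Any randomized rule mapping contexts to arms therefore has expected regret below $\mu/300$ in at most one instance.

**Information.** Compare instance $J$ with the instance having uniform $\zeta$ and zero parameter. The divergence per round is at most $\mu^2/24$ if $\omega=0$, and at most $\log(3/2)+1/16$ if $\omega>1$. Both are at most $\mu^2$. For uniform $J$, we thus have $I(J;\mathcal H_{t-1})\le t\mu^2$.

If $t\mu^2\le s\log d/1600$, Fano's inequality shows that any estimator of $J$ based on $\mathcal H_{t-1}$ errs with probability at least $1/2$. By the separation property, the average regret in round $t$ is then at least $\mu/600$. Summing over these rounds proves both bounds. ∎

### C.2 Proof of Theorem 3 for $\omega\in(0,1]$

The construction uses the difficulty of estimating the sum of a sparse vector (Collier et al., 2017).

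**Instances.** Put
$$k=s-1,\qquad\mu^2=\frac{\log d}T,\qquad g^2=\frac{\omega\min\{s,\log T\}}s,\qquad h=gk\mu,\qquad p=\frac{h^\omega}2.$$
The condition on $T$ gives $h\le k\mu\le T^{-1/4}$ and $s\le d^{1/12}$.

Among the last $d-1$ coordinates, take $k$ disjoint blocks of size $n=\lfloor(d-1)/k\rfloor$. For $J\in[n]^k$, let $v_J\in\mathbb R^{d-1}$ equal $\mu$ on the selected coordinates and zero elsewhere. The parameter is $\beta^*=(1,\pm v_J)$. There are two kinds of rounds.

- With probability $1-p$, the arms are $(1,\zeta)$ and $(-1,\zeta)$. The gap is $2$.
- With probability $p$, the arms are $\pm(0,g\mathbf 1)$. The gap is $2h$, and the best arm is determined by the sign in $\beta^*$.

The margin condition holds because $p\le h^\omega$. Let $u=(u_1,u')$ be an $m$-sparse unit vector. Rounds of the first kind have $W_t(u)^2\le2+2(\zeta^\top u')^2$, and the others have $W_t(u)^2\le g^2m\le\omega C_0\log T$. Hence
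$$\mathbb Ee^{W_t(u)^2/\vartheta^2}\le1.1e^{1/4}+pT^{\omega/4}\le2.$$
In rounds of the first kind the greedy arm is independent of $\zeta$. So the second moment in Assumption 2.1(c) is at least $(1-p)/12\ge1/24$. The instances therefore belong to $\mathcal C(s,\omega)$.

**Indistinguishability.** Whichever arm is played, a round is equivalent to observing a pair $(z,\pm z^\top v_J+\epsilon)$. Here $z$ is $\zeta$ or $g\mathbf 1$, and the sign is the one in $\beta^*$. Let $P_\pm$ be the law of $T$ such pairs with $J$ uniform, and let $P_0$ be the law with $v_J$ replaced by zero.

Let $J,J'$ be independent and uniform, and let $O\sim\mathrm{Bin}(k,1/n)$ count their agreements. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\begin{aligned}1+\chi^2(P_\pm\|P_0)&=\mathbb E_{J,J'}\big(\mathbb E_ze^{(z^\top v_J)(z^\top v_{J'})}\big)^T\\&\le\mathbb E\exp\big\{T\big(\mu^2O/12+(k\mu)^4+2ph^2\big)\big\}\\&\le\exp\big\{kd^{1/12}/n+s^4(\log d)^2/T+T^{-\omega/4}s^2\log d\big\}.\end{aligned}$$
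All three terms in the exponent tend to zero as $d\to\infty$, uniformly over the allowed $s$ and $T$. For large $d$, the total variation distance between $P_+$ and $P_-$ is thus at most $1/2$.

Averaged over $J$ and the sign, every policy errs with probability at least $1/4$ in each round of the second kind. Its regret is at least $Tph/2=Th^{1+\omega}/4$. Since $h^2\ge\omega s\min\{s,\log T\}\log d/(4T)$, the bound follows. ∎

### C.3 Proof of Proposition 1

**Instance.** Put $\Lambda=\log d$ and $t_k=2^k\lceil\Lambda^3\rceil$. Let $k_*$ be the largest $k$ with $t_k\le T$. Then $k_*\gtrsim\log T$ and $\Lambda^{k_*}\le d^{A_4/4}$.

Choose disjoint groups $E_1,\dots,E_{k_*}\subseteq\{2,\dots,d\}$ of sizes $n_k=\lfloor d\Lambda^{-k}\rfloor$. Set $r_j=\sqrt{\Lambda/t_k}$ for $j\in E_k$, and $r_j=1$ for all other $j\ge2$. Define $x=M\zeta$ by
$$x^{(1)}=\zeta_1,\qquad x^{(j)}=\zeta_1+r_j\zeta_j\quad(j\ge2).$$
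The arms are $\pm x$, and $\beta^*=e_1$.

Assumption 2.1 holds with $N(u)=\|M^\top u\|_2$ and $\kappa=1/12$. If $u$ is $m$-sparse, then $M^\top u$ is $(m+1)$-sparse, so $\rho=m=C_0$ is allowed. The gap $2|\zeta_1|$ is uniform on $[0,1]$. Theorem 2 now gives both upper bounds.

For the lower bound let $\sigma=1$. Fix $1\le k\le k_*$ and $t\in[t_{k-1},t_k)$, and write $r=\sqrt{\Lambda/t_k}$. All $o(1)$ terms below are uniform in $k$ and $t$.

**Group $k$ makes $Z_t$ large.** For distinct $j,j'\in E_k$,
$$\mathbb EL_t(e_j)=1,\qquad\mathbb EL_t(e_j)^2\le e^{tr^2/4}\le d^{1/4},$$
$$\mathbb EL_t(e_j)L_t(e_{j'})=(\mathbb Ee^{r^2\zeta_j\zeta_{j'}})^t\le e^{tr^4}\le e^{1/\Lambda}.$$
Since $n_k\ge d^{3/4}/2$, the average of $L_t(e_j)$ over $E_k$ has variance $o(1)$. By Lemma B.1, with probability $1-o(1)$,
$$Z_t\ge z:=\frac{n_k\pi_d(1)}{4e\,d\sqrt t}.$$

**More accurate models are rarely sampled.** We have $N(be_j-e_1)\ge|b-1|$ for all $j$. By Theorem 1(i), with probability $1-o(1)$ the sample either has at least two nonzero coordinates or equals $be_j$ with $|b-1|\le C\sqrt{\Lambda/t}$.

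Let $\mathcal B$ consist of all vectors with at least two nonzero coordinates, together with those $be_j$ for which $|b-1|\le C\sqrt{\Lambda/t}$ and $j\in\{1\}\cup\bigcup_{k'>k}E_{k'}$. There are $\lesssim n_k/\Lambda$ such indices. Hence
$$\Pi(\mathcal B)\lesssim\pi_d(1)\Big(d^{-A_4}+\frac{n_k}{d\sqrt{\Lambda t}}\Big),\qquad\frac{\Pi(\mathcal B)}z\lesssim d^{-A_4}\Lambda^k\sqrt T+\Lambda^{-1/2}=o(1).$$
Since $\mathbb EL_t(\beta)=1$ for every $\beta$,
$$\mathbb P(\tilde\beta_{t+1}\in\mathcal B)\le\mathbb P(Z_t<z)+\Pi(\mathcal B)/z=o(1).$$

**Regret.** With probability $1-o(1)$, the sample is therefore $be_j$ with $b>0$, $j\ge2$ and $r_j\ge r$. Such a sample selects the wrong arm whenever $\zeta_1\in[r/8,r/4]$ and $\zeta_j<-1/4$. This event has probability $r/32$ and costs at least $r/4$.

The $t_k/2$ rounds associated with $k$ thus contribute $\gtrsim t_kr^2=\log d$. Summing over $k\le k_*$ completes the proof. ∎
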